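# A Short Proof of the Incentive Theorem for Demand Response Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

The DR-VCG mechanism of Meir, Ma and Robu buys energy reductions from consumers through penalty contracts. Their main theorem says that truthful bidding and optimal preparation are dominant strategies, and that a consumer who follows them does not lose in expectation. This note derives all three claims from one chain of two inequalities. As in the original, the reduction goal must be feasible and optimal investments must exist, with finite expected costs. The proof needs no lemmas, auxiliary agents or price menus. Its underlying cancellation is due to Groves, so the gain over the textbook VCG argument is one of organization, not a new principle.

## 1 Introduction

When a power grid expects a shortage, it can pay consumers to use less energy. A consumer cannot be sure of delivering a promised reduction, though she can improve her chances by costly preparation. She therefore makes two private decisions: what to ask for a contract, and how much to invest once she holds it. She may manipulate both together, for example by underbidding and then skipping the preparation.

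**The DR-VCG mechanism.** In the mechanism of [Meir et al., 2017], consumers bid on a published list of contracts. The grid accepts a cheapest combination that meets its goal, pays Vickrey-Clarke-Groves (VCG) rewards, and later collects penalties. Theorem 2 of that paper, taken here as its main theorem, establishes truthfulness, optimal investment and individual rationality. Its proof recasts the mechanism as a menu of personal prices and shows that each agent receives her favorite entry.

**Contribution.** This note reproves the theorem for arbitrary penalties, types and tie-breaking. An agent's utility is written as a function of the selected contracts and her investment, and is then bounded in two steps. The first step gives optimal investment, the two ends give truthfulness, and one value of the middle term gives individual rationality. Section 4 compares this with the earlier arguments and states the limits of the simplification. For completeness, Appendix A also proves the paper's other theorem, on computation with integer energy units.

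**Related Work.** The payments come from [Vickrey, 1961; Clarke, 1971; Groves, 1973]. The key observation, that they turn an agent's utility into a constant minus the social cost, is due to Groves, whose agents already choose actions as well as messages. Rogerson [1992] uses the same alignment for investments made before a mechanism is run. Satchidanandan et al. [2022] extend VCG to a different, repeated model of demand response.

The closest earlier arguments are the textbook proofs in [Nisan, 2007; Shoham and Leyton-Brown, 2009] and the reverse-auction version in [Karaca et al., 2018, Theorem 1]. These treat truthfulness and participation as separate claims and have no investment stage. The algorithm in Appendix A is the standard multiple-choice knapsack recursion, with forward and backward passes for the payments as in [Funaro et al., 2019]. No result from these works is assumed below.

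## 2 Model

The model is that of [Meir et al., 2017]. There is a set $N=\{1,\dots,n\}$ of agents, and the grid needs commitments totaling at least $M$ energy units.

### 2.1 Contracts

The grid offers a set $J$ of $k$ contracts. Contract $j$ has a commitment $\ell_j\ge 0$ and charges a penalty $F(j,X)\ge 0$ when the realized reduction is $X$. Agent $i$ places a bid $B_{ij}\in[0,\infty)$ on it. Holding no contract is written as holding contract $0$, with $\ell_0=0$, $F(0,\cdot)=0$ and $B_{i0}=0$.

A *contract set* $S$ gives each agent $i$ one contract $S_i\in J\cup\{0\}$. It is *valid* if $\sum_i \ell_{S_i}\ge M$. A valid set is assumed to exist, since otherwise the mechanism has no outcome. Write

$$SB(S)=\sum_{a\in N}B_{a,S_a},\qquad SB_{-i}(S)=\sum_{a\ne i}B_{a,S_a}.$$

### 2.2 The DR-VCG Mechanism

The mechanism selects a valid set $S^*$ minimizing $SB$, with ties broken arbitrarily. Agent $i$ receives

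$$r_i=h_i-SB_{-i}(S^*),\qquad\text{where}\quad h_i=\min\{SB(S): S\text{ valid},\ S_i=0\}.$$

The number $h_i$, denoted $SB^*(N_{-i},J)$ in the original, does not depend on her bids. If she is not selected, then $S^*$ attains $h_i$, so she receives nothing. If no valid set omits her, then $h_i=\infty$ (see Section 3.2).

**Example 1 (Running example).** Let $M=1$. The only contract commits one unit and charges 20 for failure. Two agents bid 5 and 8. The first is selected and receives $r_1=h_1=8$.

## 3 Analysis

**Complexity.** The original states the following theorem for its class of Cliff contracts. Penalties play no part in the computation, so that restriction can be dropped.

**Theorem 1.** *If $M\ge1$ and all $\ell_j$ are integers, then an optimal contract set, its sum of bids and all rewards can be computed with $O(nkM)$ arithmetic operations and comparisons.*

The proof is in Appendix A. The incentive analysis uses neither this theorem nor integrality.

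### 3.1 Incentives

**Effort and types.** After the selection, agent $i$ invests some amount $c\ge0$, and her reduction is drawn from a distribution $p_i(c)$. Under contract $j$ her expected penalty is $EF_i(j,c)=E_{X\sim p_i(c)}[F(j,X)]$, and her expected utility is $r_i-c-EF_i(j,c)$. Her *true cost* is

$$C_i^*(j)=\min_{c\ge0}\,\bigl(c+EF_i(j,c)\bigr).$$

As in the original model, the expectations are taken to be finite and the minimum to be attained, at an investment $c_i^*(j)$. For the null contract, $c_i^*(0)=C_i^*(0)=0$.

**Theorem 2** [Meir et al., 2017]. *Consider DR-VCG with any $N,J,M$ admitting a valid set, and any types as above. For every agent $i$, whatever the other agents do:*

1. *Bidding $B_{ij}=C_i^*(j)$ on all $j\in J$ and then investing optimally is at least as good as any other combination of bids and investment.*
2. *If she receives contract $j$, after any bids, then investing $c_i^*(j)$ maximizes her expected utility.*
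3. *Truthful bids and optimal investment give her nonnegative expected utility.*

*Proof.* Fix the other agents' bids. If $h_i=\infty$, her utility is always infinite and the claims are trivial, so let $h_i$ be finite. When $S$ is selected and she invests $c$, her expected utility is

$$U(S,c)=h_i-SB_{-i}(S)-c-EF_i(S_i,c),$$

whichever bids led to $S$. Evaluate $SB$ at her truthful bids, and let $S^*$ be the set selected under those bids. By the definitions of $c_i^*$ and $S^*$, every valid $S$ and every $c\ge0$ satisfy

$$U(S,c)\;\le\;U\bigl(S,c_i^*(S_i)\bigr)\;=\;h_i-SB(S)\;\le\;h_i-SB(S^*).\tag{1}$$

The first inequality is claim 2. Every deviation earns a value of the left end, while honest play earns the right end, by the equality at $S=S^*$. This is claim 1. For a set $S$ attaining $h_i$, the middle term is zero, which gives claim 3. ∎

Since (1) holds outcome by outcome, it also covers randomized deviations and randomized tie-breaking.

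**Example 2.** In Example 1, suppose agent 1 succeeds with probability $0.9$ if she invests at least 3, and with probability $0.5$ otherwise. Her true cost is $\min\{3+2,\,10\}=5$, so the right end of (1) is $8-5=3$. Winning without preparing earns her $-2$, and the first inequality is strict. Bidding above 8 earns her $0$, and the second is strict.

### 3.2 Fallback options and reserve costs

The proof works for any nonempty finite family of valid sets that is fixed before bidding. It also assumes nothing about how the other bids were chosen. It therefore covers a standby generator, modeled as a virtual agent with fixed bids on contracts of its own. If the generator can supply $M$ alone, every consumer has a finite $h_i$.

Without a fallback, the grid could replace an infinite $h_i$ by a finite number independent of agent $i$'s bids. The chain (1) is unchanged, so claims 1 and 2 still hold. Claim 3 then holds exactly when the replacement is at least $SB(S^*)$.

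## 4 Earlier Proofs vs. the Present Proof

**The price-menu proof.** Appendix B.2 of [Meir et al., 2017] has four stages:

1. It optimizes the investment.
2. It creates an auxiliary agent for each contract $j$ and uses her to define a price $t_i^j$.
3. It shows by contradiction that each agent receives a best contract at these prices.
4. It checks participation separately for selected and unselected agents.

The first stage survives as the first inequality of (1). The other three are replaced by the second inequality and one substitution.

Dropping the prices also avoids a small slip in stage 4, which sets $t_i^j=0$ for an unselected agent. In Example 1, the unselected agent faces the price 5. The conclusion of that stage is nevertheless correct.

**The textbook route.** The simplest earlier route I know has three parts:

1. Backward induction removes the investment stage, leaving an auction with valuations $-C_i^*$.
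2. The Groves theorem gives truthfulness in that auction.
3. A lemma on the Clarke pivot rule gives individual rationality.

The last part needs some care. The lemma in [Nisan, 2007] assumes nonnegative valuations, whereas these are nonpositive. One can instead verify choice-set monotonicity and the absence of negative externalities, and apply the version in [Shoham and Leyton-Brown, 2009].

The chain (1) works directly in the two-stage game, so there is no reduced auction to construct and no general theorem whose hypotheses need checking. This saving is modest. Unfolding the three textbook parts and deleting the repetition leads to the same two inequalities, and I have not found a proof resting on a simpler idea than that of Groves.

## 5 Discussion

The incentive theorem uses two optimizations: the agent's choice of investment and the grid's choice of contracts. Each contributes one inequality to (1). For finite $h_i$, adding the two gaps gives the exact loss from a deviation that ends in $(S,c)$:

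$$\bigl[c+EF_i(S_i,c)-C_i^*(S_i)\bigr]+\bigl[SB(S)-SB(S^*)\bigr].$$

Here $SB$ is again evaluated at agent $i$'s truthful bids. Both terms are nonnegative, so a distorted bid can never compensate for a distorted investment.

## A Computational Complexity

*Proof of Theorem 1.* For $m=0,\dots,M$, let $G_i(m)$ be the least sum of bids with which agents $1,\dots,i$ commit at least $m$ units. Then $G_0(0)=0$, and $G_0(m)=\infty$ for $m>0$. Conditioning on agent $i$'s contract gives

$$G_i(m)=\min_{j\in J\cup\{0\}}\Bigl(B_{ij}+G_{i-1}\bigl(\max\{m-\ell_j,0\}\bigr)\Bigr).$$

The optimal sum of bids is $G_n(M)$, and tracing back the minimizers yields $S^*$.

Compute the analogous table $H_i(m)$ for agents $i,\dots,n$, starting from $H_{n+1}=G_0$. Nonnegative integers $a,b$ satisfy $a+b\ge M$ if and only if $a\ge m$ and $b\ge M-m$ for some $m\in\{0,\dots,M\}$. For the forward direction, take $m=\min\{a,M\}$. Applying this to the total commitments before and after agent $i$ gives

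$$h_i=\min_{0\le m\le M}\bigl(G_{i-1}(m)+H_{i+1}(M-m)\bigr).$$

Finally, $r_i=h_i-G_n(M)+B_{i,S_i^*}$. The tables take $O(nkM)$ operations, and the rewards take $O(nM)$ more. Each finite table entry is a sum of at most $n$ bids, so for rational bids the running time is polynomial in $n,k,M$ and the input length. ∎
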